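\documentclass[a4paper,10pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\ev}[1]{\langle #1 \rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\nx}{next}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\textbf{Local Search for Facility Location and $K$-Means Stays Hard When Almost All Centers May Be Swapped}}
\end{center}
\begin{center}
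Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Brauer proved that single-swap is tightly PLS-complete for unweighted metric facility location and discrete $K$-Means.
We determine how far this hardness extends when $p$ of the $K$ centers may be exchanged in one step.
For every $\epsilon>0$, we give one reduction to unweighted points in the plane that is tight for all $p\le K-K^\epsilon$.
For $K$-Means, no such reduction exists for $p=K-K^{o(1)}$.
We also show that, for $n\ge K^{c}$ points in the plane, the worst-case number of steps of $p$-swap for $K$-Means is $n^{\Theta(\sqrt{K(K-p)/p})}$.
The lower bound holds for every pivoting rule, and the upper bound is attained by best improvement.
\end{abstract}

\section{Introduction}

The $p$-swap heuristic for facility location and discrete $K$-Means exchanges up to $p$ centers at a time, for as long as this lowers the cost.
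Its local optima are constant factor approximations \cite{AGK,KMN}.
In the plane, their ratio tends to $1$ as $p$ grows \cite{CKM,FRS}.
Reaching an exact local optimum is another matter.
Single-swap, the case $p=1$, is tightly PLS-complete for $K$-median with general cost matrices \cite{AKP}, and for weighted metric facility location and discrete $K$-Means \cite{Bra1}.
The work closest to ours is \cite{Bra2}, which removes the weights.
Its point sets need a number of dimensions linear in their size, and it leaves low dimension open.
Among related heuristics, Hartigan--Wong is PLS-hard \cite{MMRS}, and Lloyd's method can take exponential time in the plane \cite{Vat}.

One may hope that larger swaps remove the difficulty.
Plain PLS-hardness persists for every $p$, because a $p$-swap local optimum is also a single-swap local optimum.
Tightness, which is what yields exponentially long runs and PSPACE-hardness, does not persist: for $p=K$, one step reaches a global optimum.
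We locate the transition.
Our results cover discrete $K$-Means, $K$-medoids, and facility location with uniform opening cost, all on sets of distinct, unweighted points in the plane.

\begin{theorem}\label{thm:pls}
For every fixed $\epsilon>0$ and each of these problems, there is a reduction from {\normalfont SAT/Flip} to instances in the plane whose local optima have exactly $K$ centers, such that the same reduction is a tight PLS-reduction for $p$-swap for all $1\le p\le K-K^\epsilon$.
\end{theorem}

Thus a heuristic that only makes improving steps needs exponentially many of them as soon as each step retains $K^\epsilon$ centers, even if it chooses all other centers optimally.
The case $p=1$ contains the completeness results of \cite{Bra2}.
Our second theorem gives the exact dependence on $p$.

\begin{theorem}\label{thm:steps}
Let $1\le p<K$ and $\tau=\sqrt{K(K-p)/p}$.
\begin{enumerate}
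\item[(a)] There is a constant $c$ such that, for all $n\ge K^c$, each of the problems has an instance with at most $n$ points in the plane and an initial solution with $K$ centers from which every sequence of improving $p$-swaps needs $n^{\Omega(\tau)}$ steps to reach a local optimum.
\item[(b)] For discrete $K$-Means and $K$-medoids on any $n$ points in the plane, $p$-swap with best improvement stops after $n^{O(\tau)}$ steps.
\end{enumerate}
\end{theorem}

The bound is $n^{\Theta(K)}$ for single-swap, $n^{\Theta(K/\sqrt p)}$ for $p\le K/2$, and $n^{\Theta(\sqrt{K-p})}$ for $p\ge K/2$.
Part (b) also shows that the range of $p$ in Theorem~\ref{thm:pls} is best possible for $K$-Means and $K$-medoids (Corollary~\ref{cor:range}).

Several tools are borrowed.
Simulating circuits with exponentially decreasing weights goes back to \cite{JPY,SY}.
Lemma~\ref{lem:test} adapts the construction of circuits without $k$-bit hazards from \cite{IKL}.
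The counter in Section~\ref{sec:words} uses skew binary numbers \cite{Mye} and is related to the long ascents on paths in \cite{KCJ}.
Paths on which all single-variable ascents are exponential were constructed in \cite{HHH}.
Separators of Voronoi diagrams were used for exact algorithms in \cite{MP}.

\section{Preliminaries and Notation}

Fix an integer $z\ge1$; all constants may depend on it.
For $c,o\in\Z^2$ let $d(c,o)=\lceil\norm{c-o}^z\rceil$, and put
\[ \phi(C,O)=\sum_{c\in C}\min_{o\in O}d(c,o) \ . \]
In \textsc{$K$-Clustering} (KC), the input is a finite set $C\subset\Z^2$ and a number $K$.
The solutions are the sets $O\subset C$ of size $K$, with cost $\phi(C,O)$.
In \textsc{Facility Location} (FL), the input is $C$ and an opening cost $f$.
The solutions are the nonempty sets $O\subset C$, with cost $\phi(C,O)+f\abs O$.
For $z=2$, KC is discrete $K$-Means.
For $z=1$, the function $d$ is a metric, KC is $K$-medoids, and FL is a special case of unweighted metric uncapacitated facility location.
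We prove both theorems for every $z$.
The rounding in $d$ only makes the costs integral, and the proofs also apply without it.

A solution $O'$ is a \emph{$p$-swap} neighbour of $O$ if $\abs{O\setminus O'}\le p$ and $\abs{O'\setminus O}\le p$.
\emph{Best improvement} always moves to a cheapest neighbour.
For constant $p$, both problems are in PLS, so Theorem~\ref{thm:pls} gives tight PLS-completeness.
For larger $p$ it gives tight PLS-hardness.

An instance $(B,w)$ of SAT/Flip consists of clauses with two literals over $N$ variables and positive integer clause weights.
We minimize the weight $u(T)$ of the clauses that the assignment $T$ leaves unsatisfied, and a step flips one variable.

A \emph{PLS-reduction} is a pair of polynomial-time maps, $\Phi$ on instances and $\Psi$ back on solutions, such that $\Psi$ sends local optima to local optima.
It is \emph{tight} \cite{SY} if the constructed instance has a set $\mathcal R$ of solutions with three properties.
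First, $\mathcal R$ contains all local optima.
Second, for every $T$ we can compute in polynomial time some $O\in\mathcal R$ with $\Psi(O)=T$.
Third, if an improving path leads from $O\in\mathcal R$ to $O'\in\mathcal R$ with no inner vertex in $\mathcal R$, then $\Psi(O')$ equals $\Psi(O)$ or is an improving neighbour of it.

\begin{theorem}[\cite{SY,PSY}]\label{thm:sy}
{\normalfont SAT/Flip} is tightly PLS-complete.
It has instances of arbitrarily large size $\ell$ with an assignment from which every improving path to a local optimum has length $2^{\ell^{\Omega(1)}}$.
Finding a local optimum that is reachable from a given assignment is PSPACE-hard.
\end{theorem}

Both lower bounds pass through an intermediate problem.

\begin{definition}
A \emph{grid instance} consists of a set of $K\ge2$ \emph{cells} in $\Z^2$ that is connected in the square grid, a set of labels $\{0,\dots,q-1\}$ with $q\ge2$, and an integer table $F_e$ for every edge $e$ between adjacent cells.
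A \emph{labeling} $\sigma$ gives each cell a label, and $\cost(\sigma)=\sum_{e=(u,v)}F_e(\sigma_u,\sigma_v)$.
\end{definition}

We describe grid instances by placing variables in the cells and listing cost terms, each of which involves one cell or two adjacent cells.
A fixed surjection decodes the label of a cell into the values of its variables.
Terms on one cell are added to an incident edge.
We write $[\,\cdot\,]$ for the indicator of a statement.

For a prime $P$ and $Z\in\F_P^k$, the $j$-th \emph{fingerprint} of $Z$ is the Reed--Solomon symbol $H_j(Z)=\sum_{i=1}^k Z_i j^{i-1}\in\F_P$.
Two distinct vectors have the same fingerprint for at most $k-1$ values $j\in\F_P$.

\section{Grid Labelings}

We first prove the analogue of Theorem~\ref{thm:pls} for grid instances.

\begin{proposition}\label{prop:grid}
Fix $\epsilon>0$.
From $(B,w)$ we can construct in polynomial time a grid instance with $K$ cells, a class of \emph{sound} labelings, and a polynomial-time map $\sigma\mapsto T_\sigma$ to assignments, such that the following hold.
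\begin{enumerate}
\item[(G1)] If no change of one label lowers $\cost(\sigma)$, then $\sigma$ is sound and $T_\sigma$ is locally optimal.
\item[(G2)] For every $T$ we can compute in polynomial time a sound $\sigma$ with $T_\sigma=T$.
\item[(G3)] Let $\sigma$ be sound, let $\sigma'$ agree with $\sigma$ on at least $K^\epsilon$ cells, and let $\cost(\sigma')\le\cost(\sigma)$.
Then $\sigma'$ is sound, and $T_{\sigma'}$ equals $T_\sigma$ or is an improving neighbour of it.
\end{enumerate}
\end{proposition}

One column of the grid stores a word that contains two assignments and a counter.
A small circuit certifies that the word is valid.
Almost all other cells must display a fingerprint of one of the two assignments.
Hence a step that retains $K^\epsilon$ labels must also retain one of the assignments.

\subsection{Words}\label{sec:words}

If $T$ is not locally optimal, let $i(T)$ be the least index of an improving flip and let $T^+$ be the result of this flip.
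A \emph{stage} is a pair $\alpha=(X,Y)$ of assignments with $X=Y$ or $X=Y^+$.
It is \emph{final} if $X=Y$ and this assignment is locally optimal.
Every other stage has a successor $\alpha^+$, given by
\[ (Y,Y)\mapsto(Y^+,Y)\mapsto(Y^+,Y^+) \ . \]
Passing to the successor changes one of the two assignments, at the index $i(\alpha):=i(Y)$.
It strictly lowers the \emph{level} $u(X)+u(Y)$.

Let $m$ be $N$ plus the bit length of $2\sum_{b\in B}w(b)$.
For $r\in\{0,1,2\}^m$ put $\val(r)=\sum_i(2^i-1)r_i$.
Call $r$ \emph{canonical} if all digits below a digit $2$ are zero.
By induction, the lowest $i$ digits of a canonical string contribute at most $2(2^i-1)<2^{i+1}-1$.
So the values of two canonical strings compare as their highest differing digits do.
In particular, $\val$ is injective on canonical strings.

Let $r\ne0$ be canonical, with lowest nonzero digit at position $k$.
Define $r^-$ by decreasing $r_k$ by one and, if $k>1$, setting $r_{k-1}=2$.
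Then $r^-$ is canonical and $\val(r^-)=\val(r)-1$.

The \emph{reflection} $\bar r$ of any $r\in\{0,1,2\}^m$ has $\bar r_i=r_i$ if $r_{i+1}$ is even and $\bar r_i=2-r_i$ otherwise, where $r_{m+1}=0$.
Reflection preserves parities, so it is an involution.
The reflections of $r$ and $r^-$ differ exactly at position $k$.
Indeed, the change of $r_{k-1}$ from $0$ to $2$ is undone by the change of parity of $r_k$, and it has no effect on position $k-2$.

For a stage $\alpha$, let $r^\alpha\in\{0,1\}^m$ hold the binary expansion of its level in positions $N+1,\dots,m$, lowest bit first.
Among the first $N$ positions, $r^\alpha$ has a single $1$ at $i(\alpha)$, or no $1$ if $\alpha$ is final.
Put $\theta(\alpha)=\val(r^\alpha)$.
A stage of higher level has larger $\theta$.

A \emph{word} is a string $s\in A^m$ over $A=\{0,1\}^2\times\{0,1,2\}$.
We view it as three tracks $X$, $Y$ and $\bar r$, and put $E(s)=\val(r)$.
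Note that $E(s)$ is a sum of terms that each depend on two consecutive symbols.
The word is \emph{valid} if
\begin{itemize}
\item its first two tracks are a stage $\alpha=(X,Y)$, padded with zeros,
\item $r$ is canonical and $E(s)\ge\theta(\alpha)$, and
\item $E(s)<\theta(Y,Y)$ whenever $X\ne Y$.
\end{itemize}
Validity can be decided in polynomial time.
For every $T$, the stage $\alpha=(T,T)$ together with $r=r^\alpha$ gives a valid word $s^T$.

\begin{lemma}\label{lem:words}
Let $s$ be a valid word with stage $\alpha=(X,Y)$.
\begin{enumerate}
\item[(i)] If $\alpha$ is not final, we can compute a valid word $s^+$ with $E(s^+)=E(s)-1$ that differs from $s$ in one position and has the same $X$-track or the same $Y$-track.
\item[(ii)] Let $s'$ be valid with stage $(X',Y')$.
If $\{X,Y\}\cap\{X',Y'\}\ne\emptyset$ and $E(s')\le E(s)$, then $X'=X$ or $X'=X^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
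(i) If $E(s)>\theta(\alpha)$, replace $r$ by $r^-$.
Otherwise $r=r^\alpha$, whose lowest nonzero digit is at $i(\alpha)$.
In this case replace $r$ by $r^-$ and $\alpha$ by $\alpha^+$.
Both changes occur at position $i(\alpha)$.
The result is valid because $\theta(\alpha^+)\le\theta(\alpha)-1<\theta(\alpha)$.

(ii) Let $Z$ be a common assignment.
For $s$ there are two possibilities.
Either $X=Z$, and then $E(s)\ge\theta(\alpha)\ge\theta(Z,Z)$.
Or $\alpha=(Z^+,Z)$, and then $E(s)<\theta(Z,Z)$.
The same holds for $s'$.
Hence the claim can only fail if $X=Z^+$ and $X'=Z$, but this gives $E(s)<E(s')$.
\end{proof}

Fix a valid word $s^0$, and define $\nx(s)$ for all words as follows.
If $s$ is valid, then $\nx(s)=s$ if its stage is final and $\nx(s)=s^+$ otherwise.
If $s$ is invalid, take the first track entry in which $s$ differs from $s^0$, and reset this one entry.
In all cases, $s$ and $\nx(s)$ differ in at most one position, and they agree on the $X$-track or on the $Y$-track.

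\subsection{Construction of the Instance}

We use circuits whose gates take values in finite sets containing a symbol $\bot$.
Write $a\preceq b$ if $a\in\{\bot,b\}$, and call a gate \emph{monotone} if its function preserves $\preceq$.
The gates AND and OR are monotone on $\{\bot,1\}$, with $\bot$ read as false.
A \emph{strict} gate, which returns $\bot$ whenever one of its arguments is $\bot$, is monotone as well.

The inputs of a monotone circuit are \emph{readers}.
A reader $g$ belongs to a position $i$ and has the value $e_g(s_i)$ for some function $e_g$.
For words $s,s'$, let $\ev{s,s'}_g$ be the value of gate $g$ when each reader is given the value $e_g(s_i)$ if $e_g(s_i)=e_g(s_i')$, and $\bot$ otherwise.
Put $\ev s=\ev{s,s}$.
By monotonicity, $\ev{s,s'}_g\preceq\ev s_g$.

\begin{lemma}\label{lem:test}
We can construct in polynomial time a monotone circuit with an output gate $o$ such that $\ev s_o=1$ only if $s$ is valid, and $\ev{s,s'}_o=1$ whenever $s$ and $s'$ are valid and differ in at most one position.
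\end{lemma}

\begin{proof}
For every position $i$ and every $S\subset A$, use a reader that is $1$ if $s_i\in S$ and $\bot$ otherwise.
For every $k$ and nonempty $S$, take a Boolean circuit that reads all positions except $k$ and tests whether every completion by a symbol of $S$ is valid.
Push its negations to the inputs.
Every input literal is then one of the readers, so the circuit is monotone.
Form its AND with the reader for $(k,S)$, and let $o$ be the OR over all pairs $(k,S)$.
The first claim is immediate.
For the second, choose $k$ such that $s$ and $s'$ agree elsewhere, and let $S=\{s_k,s_k'\}$.
\end{proof}

\paragraph{The core.}
The symbol $s_i$ is a variable in cell $(0,i)$.
This cell also contains the readers of position $i$, including readers for $X_i$ and $Y_i$ if $i\le N$, and a copy $o_i$ of the gate $o$.
We add an ordinary Boolean circuit, the \emph{controller}, whose input gates sit in the same cells.
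It reads $s$, computes $s'=\nx(s)$, and sends to every reader $g$ the \emph{mask bit} $[e_g(s_i)=e_g(s_i')]$.

Using copy gates, we may assume that fan-in and fan-out are at most two.
Place the remaining gates of both circuits in the cells $(0,m+1),(0,m+2),\dots$, one per cell.
Give each wire its own column among $-1,-2,\dots$.
The wire runs along the row of its tail to this column, along the column, and back along the row of its head.
Subdivide it by a copy gate in every cell it visits, including the first and the last.
Copy gates on wires that leave a controller gate count as controller gates, and all other copy gates are monotone.
Each row and each negative column carries $O(1)$ wires.
The \emph{core} is the bounding rectangle of this drawing, and $K_0$ is its number of cells.

\paragraph{The strip.}
Let $b=(K_0+4N^2)^{\lceil1/\epsilon\rceil}$, and let $P$ be a prime with $b<P\le2b$.
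The \emph{strip} consists of the cells $(j,i)$ with $1\le j\le b$ and $1\le i\le N$.
Thus $K=K_0+Nb$ and $K^\epsilon>K_0+4N^2$.

For each track $Z\in\{X,Y\}$ we place the following strict gates in the strip.
Copy gates carry $Z_i$ from its reader along row $i$.
In column $j$, a chain of gates adds up the terms of $H_j(Z)$, and a chain of copy gates carries the result back through the column.
Let $o_v^Z$ be the gate of this last chain in cell $v$.

Every cell now contains $O(1)$ gates.
All predecessors of a gate lie in its own cell, except for at most one in an adjacent cell.
Fix a topological order of all gates, and give them the weights $\omega_g=\dots,4,2,1$ in this order.
Each weight exceeds the sum of all later ones.

\paragraph{Variables and cost.}
Besides the symbols $s_i$, there are three kinds of variables.
Every gate $g$ has an \emph{advice} $a_g$.
Every monotone gate, including every reader, has a \emph{certificate} $c_g$.
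Both range over the values of $g$.
Every strip cell $v$ has a \emph{display} $h_v\in\F_P$.
So $q=P^{O(1)}$ labels suffice.

Let $\hat a_g$ be the result of applying $g$ to the advice of its predecessors, or to $s_i$ if $g$ is an input of the controller.
For a reader, $\hat a_g=e_g(s_i)$ if the advice of its mask bit is $1$, and $\hat a_g=\bot$ otherwise.
Let $\hat c_g$ be the result of applying $g$ to the certificates of its predecessors.
For a reader, $\hat c_g=e_g(s_i)$.
Let $D_i\in\{0,1,2,3\}$ be the number of tracks in which $s_i$ differs from $s_i^0$.
Define
\begin{align*}
\Lambda_1&=\sum_{g\text{ monotone}}\omega_g\,[c_g\not\preceq\hat c_g] \ ,\\
\Lambda_2&=\sum_i D_i\,[c_{o_i}=\bot]+\sum_v\big[h_v\notin\{c_{o_v^X},c_{o_v^Y}\}\big] \ ,\\
\Lambda_3&=E(s) \ ,\\
\Lambda_4&=\sum_g\omega_g\,[a_g\ne\hat a_g] \ ,\\
\Lambda_5&=\sum_{g\text{ monotone}}[c_g\ne a_g]+\sum_v\big[h_v\notin\{a_{o_v^X},a_{o_v^Y}\}\big] \ .
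\end{align*}
Every term involves one cell or two adjacent cells.
The cost is $\sum_j\Omega^{5-j}\Lambda_j$, where the integer $\Omega$ has polynomially many bits and exceeds every possible value of every $\Lambda_j$.
So labelings are compared lexicographically by $(\Lambda_1,\dots,\Lambda_5)$.

A labeling is \emph{sound} if $\Lambda_1=\Lambda_2=0$.
We let $T_\sigma$ consist of the first $N$ entries of the $X$-track.

\subsection{Correctness and Tightness}

If $\Lambda_1=0$, then induction along the topological order gives
\begin{equation}\label{eq:below}
c_g\preceq\ev s_g\quad\text{for all monotone gates }g \ .
\end{equation}
Hence the word of a sound labeling is valid: either $s=s^0$, or some $c_{o_i}$ equals $1$ and Lemma~\ref{lem:test} applies.
Moreover, in a sound labeling every display in column $j$ equals $H_j(X)$ or $H_j(Y)$.

\begin{lemma}
Property (G1) holds.
\end{lemma}

\begin{proof}
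Assume that no change of a single variable lowers the cost, and let $s'=\nx(s)$.

\emph{Step 1: $\Lambda_1=\Lambda_4=0$.}
If $c_g\not\preceq\hat c_g$, set $c_g=\bot$.
This removes the term $\omega_g$ from $\Lambda_1$ and can only add terms of later gates, so it lowers the cost.
If $a_g\ne\hat a_g$, setting $a_g=\hat a_g$ lowers $\Lambda_4$ for the same reason and leaves $\Lambda_1,\Lambda_2,\Lambda_3$ unchanged.
Therefore \eqref{eq:below} holds, and $a_g=\ev{s,s'}_g$ for all monotone gates.

\emph{Step 2: $a_g\preceq c_g$ for all monotone gates.}
Otherwise, take the first violating gate $g$.
Both $a_g$ and $c_g$ are $\preceq\ev s_g$, so $c_g=\bot\ne a_g$.
We have $a_g\preceq\hat c_g$, by definition if $g$ is a reader, and by monotonicity and the choice of $g$ otherwise.
Set $c_g=a_g$.
By monotonicity, $\Lambda_1$ stays zero and $\Lambda_2$ does not increase.
The terms $\Lambda_3$ and $\Lambda_4$ are unchanged and $\Lambda_5$ decreases, a contradiction.

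\emph{Step 3: $h_v\in\{a_{o_v^X},a_{o_v^Y}\}$ for all $v$.}
The words $s$ and $s'$ agree on one of the first two tracks, so one of these two advice values is not $\bot$.
By Step 2, it equals the corresponding certificate.
If the claim failed, setting $h_v$ to this value would lower $\Lambda_5$ and raise no other $\Lambda_j$.

\emph{Step 4: $c_g=a_g$ for all monotone gates.}
Otherwise, take the last violating gate $g$.
By Step 2, $a_g=\bot\ne c_g$.
Set $c_g=\bot$.
The relation of Step 2 is preserved.
Hence every successor $g'$ of $g$ satisfies $c_{g'}=a_{g'}=\hat a_{g'}\preceq\hat c_{g'}$, and $\Lambda_1$ stays zero.
The second sum in $\Lambda_2$ stays zero by Steps 2 and 3.
The first sum could only change if $g=o_i$ for some $i$.
But $c_{o_i}=1$ implies that $s$ is valid, so $s'$ is valid and $a_{o_i}=1$ by Lemma~\ref{lem:test}.
Thus $g\ne o_i$.
So only $\Lambda_5$ changes, and it decreases, a contradiction.

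\emph{Step 5: $s'=s$.}
Otherwise, replace $s$ by $s'$, which changes one variable $s_i$.
Every reader of this position has $c_g=a_g\preceq e_g(s_i')$, so $\Lambda_1$ stays zero.
If $s$ is invalid, then $c_{o_i}=\bot$ and $\Lambda_2$ decreases.
If $s$ is valid, then all exit certificates $c_{o_1},\dots,c_{o_m}$ equal $1$, so $\Lambda_2$ stays zero and $\Lambda_3$ decreases.
Both cases are contradictions.

It follows that $s$ is valid and its stage is final.
Thus $T_\sigma$ is locally optimal.
All $c_{o_i}$ equal $1$ and all displays are certified, so $\sigma$ is sound.
\end{proof}

\begin{lemma}
Properties (G2) and (G3) hold.
\end{lemma}

\begin{proof}
For (G2), take $s=s^T$ and $c_g=\ev s_g$, display $H_j(T)$ in column $j$, and choose the advice arbitrarily.

For (G3), let $s$ and $s'$ be the words of $\sigma$ and $\sigma'$.
The lexicographic order shows that $\sigma'$ is sound and that $E(s')\le E(s)$.
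Let $(X,Y)$ and $(X',Y')$ be the two stages, and suppose that they have no assignment in common.
The labelings can agree in a cell of column $j\ge1$ only if $\{H_j(X),H_j(Y)\}$ meets $\{H_j(X'),H_j(Y')\}$.
This happens for at most $4(N-1)$ columns.
So they agree on at most $K_0+4N^2<K^\epsilon$ cells, a contradiction.
Now apply Lemma~\ref{lem:words}(ii).
\end{proof}

This proves Proposition~\ref{prop:grid}.

\section{Embedding Grid Instances into the Plane}

The next proposition realizes arbitrary tables by unweighted points.
It uses exactly one center per cell, so it preserves the size of a swap.

\begin{proposition}\label{prop:embed}
From a grid instance we can compute in polynomial time a set $C\subset\Z^2$ of $(Kq)^{O(1)}$ points, an opening cost $f$, and distinct points $c_{v,t}\in C$ for all cells $v$ and labels $t$, with the following properties.
Call the sets $O_\sigma=\{c_{v,\sigma_v}\}_v$ \emph{reasonable}.
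Then, for both KC and FL:
\begin{enumerate}
\item[(E1)] A solution that is not reasonable has an improving single-swap, and it costs more than every reasonable solution.
\item[(E2)] If $\cost(\sigma)<\cost(\sigma')$, then $O_\sigma$ is cheaper than $O_{\sigma'}$.
\end{enumerate}
\end{proposition}

\subsection{Construction of the Point Set}

We first build a multiset of real points, with connection cost $\norm{c-o}^z$.
Every point has a \emph{site} and a \emph{displacement}.
It lies at its site plus $\eta$ times its displacement, where $\eta>0$ is chosen last.
Let
\[ L=q^2,\quad R=\sqrt{q^2+1},\quad \kappa=\frac1{128q^3},\quad \Delta=2qK,\quad \rho=\frac1{16zK\Delta^z} \ . \]
The \emph{anchor} of cell $v$ is $A_v=2q\cdot v$.
Let $e_v=(1,0)$ if the coordinate sum of $v$ is even and $e_v=(0,1)$ otherwise, and let $e_v'$ be the other of these two vectors.
Every edge can be written uniquely as $(u,v)$ with $v-u=\theta e_v$ and $\theta=\pm1$.
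Then $e_u=e_v'$ and $e_u'=e_v$.
There are four kinds of points.
\begin{itemize}
\item The \emph{candidate} $c_{v,t}$ has site $A_v$ and displacement $x_{v,t}=t e_v+\kappa_v(t)e_v'$, where $\abs{\kappa_v(t)}\le\kappa$.
\item Every edge $(u,v)$ has an \emph{edge point} for each $j=\pm1$ and each $\gamma\in\{-L+\frac12,-L+\frac32,\dots,L-\frac12\}$.
Its site is $A_u+\theta(qe_v+je_u)$.
Its displacement is $(\gamma+\delta_{j,\gamma})e_v/(2q)$, where $\abs{\delta_{j,\gamma}}\le\frac14$.
\item Every cell has $W_0=\lceil8q^4(2q)^z/(\kappa\rho^{z-1})\rceil$ \emph{pull points} with site $A_v+\rho e_v'$ and displacement $0$.
\item Every cell has $W$ \emph{heavy points} at each of its four \emph{arms} $A_v\pm\rho e_v$ and $A_v\pm\rho e_v'$, with displacement $0$.
\end{itemize}
Here $W=\lceil2(\ell\Delta^z+1)/\rho^z\rceil$, where $\ell$ is the number of points that are not heavy.
The opening cost is $W$.
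The numbers $\kappa_v(t)$, and the numbers $\delta_{j,\gamma}$ of each edge, are chosen in Lemma~\ref{lem:cost}.

There are $(Kq)^{O(1)}$ points.
The sites have diameter at most $\Delta$, and all displacements have norm at most $q$.
In this section, $O(\cdot)$ hides factors that are polynomial in $K$ and $q$ and independent of $\eta$ and of the tables.

\subsection{Local Optima Are Reasonable}

\begin{lemma}\label{lem:sites}
Let $\eta=0$.
Every solution that is not reasonable has a single-swap that lowers its cost by at least $1$.
\end{lemma}

\begin{proof}
The points that are not heavy contribute between $0$ and $\ell\Delta^z$ to the cost of any solution.
So it suffices to gain $W\rho^z/2$ on the heavy points and the opening cost.
The heavy points cost $W\cdot S(O)$, where $S(O)$ is the sum of $\dist(a,O)^z$ over all arms $a$.
Let $S'(O)=4\sum_v\dist(A_v,O)^z$.
Then $\abs{S(O)-S'(O)}\le4Kz\Delta^{z-1}\rho\le\frac14$.
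Call a cell \emph{occupied} if there is a center at its anchor or at one of its arms.

\emph{Case 1: some cell $v$ is not occupied.}
Then $\dist(A_v,O)\ge1$.
In FL, open a candidate of $v$.
In KC, fix a nearest center for each of the other $K-1$ anchors, and swap a center that was not fixed for a candidate of $v$.
In both cases $S'$ drops by at least $4$, so $S$ drops by at least $3.5$.
The gain is at least $2.5W$.

\emph{Case 2: all cells are occupied and $\abs O>K$.}
This only occurs in FL.
Fix a nearest center for every anchor, and close a center that was not fixed.
Then $S'$ is unchanged, so $S$ grows by at most $\frac12$.
The gain is at least $W/2$.

\emph{Case 3: all cells are occupied and $\abs O=K$.}
Every cell has exactly one center, and this center serves the heavy points of the cell.
Since $O$ is not reasonable, some center is at an arm.
Swap it for a candidate of the same cell.
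The contribution of this cell to $S$ drops from $(2^z+2\cdot2^{z/2})\rho^z>4.5\rho^z$ to $4\rho^z$.
\end{proof}

For $\eta=0$, all reasonable solutions have the same cost.
Applying the lemma repeatedly shows that every other solution costs at least $1$ more.

\subsection{The Cost of Reasonable Solutions}

Let $\mu=zR^{z-2}$, and let $G\ge1$ be an integer bound on the absolute values of all table entries.

\begin{lemma}\label{lem:cost}
The numbers $\kappa_v(t)$ and $\delta_{j,\gamma}$ can be chosen independently of $\eta$ such that, for all $\eta\le\rho/(4q)$, the cost of $O_\sigma$ is
\[ \mathrm{const}+\frac{\eta\mu}{16G}\cost(\sigma)+O(\eta^2) \ , \]
where $\mathrm{const}$ does not depend on $\sigma$.
\end{lemma}

\begin{proof}
For $\rho\le\norm y\le\Delta$ and $\norm{y'}\le2q$, Taylor's formula gives
\[ \norm{y+\eta y'}^z=\norm y^z+\eta z\norm y^{z-2}\,y\cdot y'+O(\eta^2) \ . \]
We collect the coefficient of $\eta\mu$ for each kind of point.

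\emph{Edge points.}
The sites of the edge $e=(u,v)$ have distance $R$ from $A_u$ and $A_v$, and distance more than $R+1$ from all other anchors.
So their points are served by the center of $u$ or of $v$.
If $\sigma_u=s$ and $\sigma_v=t$, the point $(j,\gamma)$ contributes the minimum of
\[ \theta\Big(\frac{\gamma+\delta_{j,\gamma}}2-js-q\kappa_u(s)\Big)
\quad\text{and}\quad
\theta\Big(-\frac{\gamma+\delta_{j,\gamma}}2+qt-j\kappa_v(t)\Big) \ . \]
This minimum equals
\begin{equation}\label{eq:min}
\frac\theta2\big(qt-js-q\kappa_u(s)-j\kappa_v(t)\big)
-\frac12\abs{qt+js-\gamma-\delta_{j,\gamma}+q\kappa_u(s)-j\kappa_v(t)} \ .
\end{equation}

First let all $\kappa_u(s)$, $\kappa_v(t)$ and $\delta_{j,\gamma}$ be zero.
For every integer $\zeta$ with $\abs\zeta\le L$ we have $\sum_\gamma\abs{\zeta-\gamma}=\zeta^2+L^2$.
Hence the sum of \eqref{eq:min} over $j$ and $\gamma$ is
\begin{equation}\label{eq:sep}
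\sum_{j=\pm1}\Big(\theta L(qt-js)-\frac{(qt+js)^2+L^2}2\Big)=(2\theta Lqt-q^2t^2)-s^2-L^2 \ .
\end{equation}
The terms containing the product $st$ have cancelled.

Next, restore $\kappa_u(s)$ and $\kappa_v(t)$.
Each of the $4L$ minima changes by at most $q\kappa$.
So the sum changes by some $\err_e(s,t)$ with $\abs{\err_e(s,t)}\le4q^3\kappa$.

Finally, restore the $\delta_{j,\gamma}$.
We have $\abs{qt+js-\gamma}\ge\frac12$, $(q+1)\kappa<\frac14$ and $\abs{\delta_{j,\gamma}}\le\frac14$.
So the expression inside the absolute value in \eqref{eq:min} always has the sign of $qt+js-\gamma$.
Up to a constant, the sum therefore changes by exactly
\[ \sum_{j,\gamma}\delta_{j,\gamma}\,[\gamma<qt+js] \ . \]
This can be made equal, up to a constant, to any table $h_e(s,t)$ with entries in $[-\frac18,\frac18]$.
Indeed, $(s,t)\mapsto qt+s$ is a bijection onto $\{0,\dots,L-1\}$, so we may regard $h_e$ as a function on this set.
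Put $\delta_{1,i+1/2}=h_e(i+1)-h_e(i)$ for $0\le i\le L-2$, and let all other $\delta_{j,\gamma}$ be zero.
The sum then telescopes to $h_e(qt+s)-h_e(0)$.

\emph{Other points.}
All other points are served by the center of their own cell.
Let $\sigma_v=t$.
The first-order terms of the heavy points cancel by symmetry.
The pull points contribute $-\Pi\kappa_v(t)$, where $\Pi=W_0\rho^{z-1}/R^{z-2}\ge8q^4/\kappa$.
If $z\ge2$, the candidates only cost $O(\eta^2)$, and we put $\err_v=0$.
If $z=1$, then $\mu=1/R$ and the candidates contribute
\begin{equation}\label{eq:self}
R\sum_{t'}\norm{x_{v,t'}-x_{v,t}}=R\sum_{t'}\abs{t'-t}+\err_v(t) \ ,
\end{equation}
with $\abs{\err_v(t)}\le2qR\kappa\le2q^3\kappa$.

\emph{Choice of the parameters.}
Let $U_v(t)$ be the sum of all main terms that depend on the label $t$ of $v$.
These are the terms from \eqref{eq:sep} for the edges at $v$ and, if $z=1$, the term $R\sum_{t'}\abs{t'-t}$ from \eqref{eq:self}.
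The function $U_v$ does not depend on the parameters still to be chosen, and
$\abs{U_v(t)}\le6q^4+2q^2+2q^3\le8q^4$.
Put $\kappa_v(t)=U_v(t)/\Pi$.
Then $\abs{\kappa_v(t)}\le\kappa$, and the pull points cancel $U_v$.

This choice fixes all error terms.
Assign each $\err_v$ to one edge at $v$.
The total error on an edge is then at most $8q^3\kappa=\frac1{16}$ in absolute value.
Let $h_e$ be $F_e/(16G)$ minus this error, and choose the $\delta_{j,\gamma}$ of the edge accordingly.
Up to a constant, the coefficient of $\eta\mu$ is now $\cost(\sigma)/(16G)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
Let $\eta=1/(GY)$, where the integer $Y=(Kq)^{O(1)}$ is sufficiently large.
All coordinates are explicit expressions in integers and square roots, so we can approximate them to within $\eta^2$ in polynomial time.
Move the points to pairwise distinct points of the lattice $\eta^2\Z^2$, each by a distance of $O(\eta^2)$.
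Then multiply all coordinates by $\eta^{-2}$, and put $f=W\eta^{-2z}$.

Measured in the original scale, moving the points and rounding up in $d$ change the cost of every solution by $O(\eta^2)$.
So every solution costs within $O(\eta)<\frac13$ of its cost for $\eta=0$.
Hence Lemma~\ref{lem:sites} and the remark after it give (E1).
The total error in Lemma~\ref{lem:cost} is $O(\eta^2)<\eta\mu/(48G)$.
Since $\cost(\sigma)$ is an integer, (E2) follows.
\end{proof}

We will use the following consequence of (E1) and (E2).

\begin{corollary}\label{cor:step}
An improving $p$-swap from $O_\sigma$ leads to a solution $O_{\sigma'}$ such that $\sigma'$ differs from $\sigma$ in at most $p$ cells and $\cost(\sigma')\le\cost(\sigma)$.
\end{corollary}

\subsection{$(\Phi,\Psi)$ is a Tight PLS-reduction}

\begin{proof}[Proof of Theorem~\ref{thm:pls}]
Let $\Phi$ be the composition of Propositions~\ref{prop:grid} and~\ref{prop:embed}.
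Put $\Psi(O_\sigma)=T_\sigma$, and let $\Psi$ map all other solutions to a fixed assignment.
Let $\mathcal R=\{O_\sigma:\sigma\text{ is sound}\}$.
None of this depends on $p$.

A $p$-swap local optimum has no improving single-swap.
By (E1) it is of the form $O_\sigma$, and by (E2) no change of one label lowers $\cost(\sigma)$.
By (G1), it belongs to $\mathcal R$ and $T_\sigma$ is locally optimal.
So $(\Phi,\Psi)$ is a PLS-reduction with the first property of tightness.
The second property is (G2).
For $p\le K-K^\epsilon$, Corollary~\ref{cor:step} and (G3) show that an improving $p$-swap from $\mathcal R$ stays in $\mathcal R$, and that it either fixes the image under $\Psi$ or performs one improving flip.
This is the third property.
\end{proof}

\section{The Number of Steps}

We now prove Theorem~\ref{thm:steps}.
Note that $\tau\ge1$, so factors polynomial in $n$ are absorbed by $n^{O(\tau)}$.

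\subsection{The Lower Bound}

We divide the grid into tiles, each storing one large number, such that a $p$-swap can change one number but not two.
The numbers are coupled like a train of gears.

Let $Q\ge\max\{K,8\}$ be a power of two, and let $P$ be a prime with $Q<P\le2Q$.
Put
\[ t=\min\{p,K-p\},\qquad k=\max\{1,\lfloor\sqrt{t/2}\rfloor\},\qquad M=Q^k \ . \]
Then $2k^2\le t+1$ and $k\ge\sqrt t/3$.

\paragraph{Tiles.}
A \emph{tile of size $a\ge k$} is a rectangle with $k$ rows and $\lfloor a/k\rfloor$ columns.
It stores a number $y\in\{0,\dots,M-1\}$.
The cell in its row $i$ and column $j$ holds
\begin{itemize}
\item the $i$-th base-$Q$ digits of $y$ and of $y+1\bmod M$, and the carry into position $i$ in this addition,
\item the two flags $y\bmod4$ and $\lfloor4y/M\rfloor$, and
\item the fingerprint $H_j$ of the digit vector of $y$, and the sum of its first $i$ terms.
\end{itemize}
Conditions on single cells and on adjacent cells force the contents to have this form.
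Digits agree along rows, and carries and partial sums are updated along columns.
The fingerprint is constant in each column and equals the last partial sum.
The flags are constant on the tile and are tied to the lowest and the highest digit.
So $q=O(Q^4)$ labels suffice.

The number in a tile of size $a$ can be changed by relabeling at most $a$ cells.
Conversely, the fingerprints of two different numbers agree in at most $k-1$ columns.
So changing the number changes at least $k(\lfloor a/k\rfloor-k+1)\ge a-k^2+1$ labels.

If $p\le K/2$, let $J=\lfloor K/(2p)\rfloor$ and take $2J$ tiles of size $p$.
If $p>K/2$, let $J=1$ and take two tiles of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$.
In both cases $kJ\ge\tau/12$.
Place the tiles side by side, and append a path of cells without cost terms to obtain exactly $K$ cells.

\begin{lemma}\label{lem:one}
Any one number can be changed by relabeling at most $p$ cells.
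Changing two numbers requires relabeling more than $p$ cells.
\end{lemma}

\begin{proof}
Every tile has size at most $p$.
The sizes of any two tiles add up to $p+t$.
So changing both numbers changes at least $p+t-2k^2+2\ge p+1$ labels.
\end{proof}

\paragraph{Gears.}
Let $y_1,\dots,y_{2J}$ be the stored numbers from left to right, and let $y_{2J+1}=0$.
For $1\le i\le2J$ we require $D_i\in\{0,1\}$, where
\[ D_i=\begin{cases}
(y_i-y_{i+1})\bmod M & \text{if $i$ is odd,}\\
(\lfloor4y_i/M\rfloor-y_{i+1})\bmod4 & \text{if $i$ is even.}
\end{cases} \]
These are conditions on adjacent cells.
For even $i$, they involve only flags.
For odd $i$, the flags reveal whether $y_i$ and $y_{i+1}$ have the same parity.
Accordingly, each row compares its digit of $y_i$ with its digit of $y_{i+1}$ or of $y_{i+1}+1$.
Call a labeling \emph{consistent} if it satisfies all tile and gear conditions.

The \emph{slack} $S_i$ is the number of times $y_i$ can be incremented modulo $M$ without violating $D_i\in\{0,1\}$.
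Explicitly,
\[ S_i=\begin{cases}
1-D_i & \text{if $i$ is odd,}\\
(2-D_i)M/4-1-(y_i\bmod M/4) & \text{if $i$ is even.}
\end{cases} \]
We have $0\le S_i<M$, and $S_i=0$ implies $D_i=1$.
On consistent labelings, $S_i$ is a sum of local terms: $D_i$ is determined by flags, and $y_i\bmod M/4$ is linear in the digits and flags.
The cost is $\sum_iM^iS_i$, plus a penalty for each violated condition.
We choose the penalty so large that every inconsistent labeling costs more than every consistent one.

\begin{lemma}\label{lem:progress}
If a consistent labeling has a positive slack, then its cost can be lowered by changing at most $p$ labels.
\end{lemma}

\begin{proof}
Take the least $i$ with $S_i>0$, and increment $y_i$.
The condition on $D_i$ is preserved and $S_i$ drops by one.
If $i>1$, then $S_{i-1}=0$, so $D_{i-1}$ changes from $1$ to $0$, and $S_{i-1}$ grows by less than $M$.
No other slack changes.
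Hence the new labeling is consistent and cheaper.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steps}(a)]
Apply Proposition~\ref{prop:embed}, and start from a consistent labeling with all $y_i=0$.
Consider any sequence of improving $p$-swaps that ends in a local optimum.
By Corollary~\ref{cor:step}, all its solutions correspond to consistent labelings.
By Lemma~\ref{lem:one}, each step changes at most one number.
Every number occurs in a condition of odd index, whose other number is then fixed.
So it changes by $\pm1$ modulo $M$.

Let $\tilde y_i\in\Z$ be the sum of these changes $\pm1$ of $y_i$ so far, and let $\tilde y_{2J+1}=0$.
Consider the integers $\tilde y_i-\tilde y_{i+1}$ for odd $i$ and $\lfloor4\tilde y_i/M\rfloor-\tilde y_{i+1}$ for even $i$.
They start at $0$, change by at most one per step, and are always congruent to $0$ or $1$ modulo $4$.
Hence they stay in $\{0,1\}$.
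In particular, $\tilde y_i\ge\tilde y_{i+1}$ for odd $i$, and $\tilde y_i\ge(M/4)\tilde y_{i+1}$ for even $i$.

At the end all slacks vanish, by Lemma~\ref{lem:progress} and (E2).
Then $D_{2J}=1$, so $\tilde y_{2J}\ge M/4$.
Therefore the number of steps is at least
\[ \tilde y_1\ge(M/4)^J\ge Q^{kJ/3}\ge Q^{\tau/36} \ . \]
The instance has at most $Q^{c_0}$ points, for a constant $c_0$.
Given $n\ge K^{4c_0}$, let $Q$ be the largest power of two with $Q^{c_0}\le n$.
Then $Q\ge\max\{K,8\}$ and $Q\ge n^{1/(2c_0)}$, which proves the claim.
\end{proof}

\subsection{The Upper Bound}

We use two known results.

\begin{theorem}[\cite{LT}]\label{thm:lt}
For every $r\ge1$, a planar graph with $\nu$ vertices has a set of $O(\nu/\sqrt r)$ vertices whose removal leaves components with at most $r$ vertices each.
\end{theorem}

\begin{lemma}[Goemans, see \cite{Rad}]\label{lem:goemans}
Let $a\in\mathbb R^\nu$ have nonnegative entries, and let $y_1,\dots,y_s\in\{-1,0,1\}^\nu$ satisfy $0<y_{i+1}\cdot a\le\frac12\,y_i\cdot a$ for all $i<s$.
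Then $s=O(\nu\log\nu)$.
\end{lemma}

A \emph{pattern} consists of a partition $C_1,\dots,C_g$ of $C$, in which parts may be empty, a set $X\subset C$, and numbers $k_1,\dots,k_g\le p$.
It \emph{fits} a solution $O$ if $O$ is a disjoint union $X\cup O_1\cup\dots\cup O_g$ with $\abs{O_i}=k_i$, such that every point of $C_i$ has a nearest center in $X\cup O_i$.

\begin{lemma}\label{lem:patterns}
There is a family of $n^{O(\tau)}$ patterns, each with $g=O(K)$ parts, that contains a fitting pattern for every solution.
\end{lemma}

\begin{proof}
Fix a square that contains $C$ in its interior.
Given $O$, clip its Voronoi diagram to the square, and join each center to all vertices on the boundary of its Voronoi cell.
By Euler's formula, this divides the square into $O(K)$ triangles.
Each triangle \emph{belongs} to the center in whose Voronoi cell it lies.
All vertices come from a set $V$ of $O(n^3)$ points that depends only on $C$.
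It consists of the input points, the circumcenters of triples, the corners of the square, and the intersections of bisectors with its sides.

Fix a direction that is not parallel to any segment between points of $V$.
Assign each point of $C$ to the triangle that it enters when it is moved infinitesimally in this direction.
The center of that triangle is a nearest center of the point.

Suppose that the triangles are partitioned into $g$ groups, with $h$ triangle sides between different groups.
Let $C_i$ be the set of points assigned to group $i$.
Let $O_i$ be the set of centers all of whose triangles are in group $i$, and let $X$ be the set of remaining centers.
If all $k_i=\abs{O_i}$ are at most $p$, this gives a pattern that fits $O$.

The partition of $C$ is determined by the $h$ separating sides, together with the numbers of the groups to their left and right.
Every center in $X$ is an endpoint of such a side.
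Also $g\le h+1$, since the adjacency graph of the triangles is connected.
So at most $n^{O(h+1)}$ patterns arise from partitions with at most $h$ separating sides.
It remains to find a partition with $h=O(\tau)$ and all $k_i\le p$.

The adjacency graph is planar and has maximum degree three.
So Theorem~\ref{thm:lt} gives, for any $r\ge1$, a partition into groups of at most $r$ triangles with $h=O(K/\sqrt r)$.
If $p\le2K/3$, we take $r=p$ and are done, since then $K/\sqrt p=O(\tau)$.

Otherwise, let $t=K-p<K/3$ and take $r=t$.
Mark one triangle of every center.
Sort the groups that contain marks by their number of separating sides per mark, in increasing order.
The overall ratio is $O(1/\sqrt t)$, and the ratio of any prefix is no larger.
The shortest prefix with at least $t$ marks has fewer than $2t$ marks, so it has $O(\sqrt t)$ separating sides.
Merge this prefix into one group and all other triangles into a second group.
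Both groups contain at least $t$ marks, because $K-2t\ge t$.
Hence $k_1,k_2\le K-t=p$, and $h=O(\sqrt t)=O(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steps}(b)]
Fix a pattern of the family.
For each $i$, choose $Y_i\subset C$ with $\abs{Y_i}\le k_i$ that minimizes $\phi(C_i,X\cup Y_i)$, and let $\phi^*$ be the sum of these minima.
The number $\phi^*$ depends only on the pattern.
If the pattern fits $O$, then
\[ \phi(C,O)-\phi^*=\sum_{i=1}^g\big(\phi(C_i,X\cup O_i)-\phi(C_i,X\cup Y_i)\big) \ , \]
and every summand is nonnegative.
Replace $O_i$ by $Y_i$, keeping points of $O_i$ if this is needed to have $K$ centers.
This is a $p$-swap, and it gains at least the $i$-th summand.
Therefore best improvement gains at least $(\phi(C,O)-\phi^*)/g$.

Consider the solutions of a run that this pattern fits.
Their gaps $\phi(C,O)-\phi^*$ are nonnegative and strictly decreasing, and each is at most $1-1/g$ times the preceding one.
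So the gap is at least halved after every $g$ of them.
Each gap is a combination of the $n^2$ numbers $d(c,o)$ with coefficients in $\{-1,0,1\}$.
By Lemma~\ref{lem:goemans}, the pattern fits $O(gn^2\log n)$ solutions of the run.
Summing over the family of Lemma~\ref{lem:patterns} gives $n^{O(\tau)}$ steps.
\end{proof}

\begin{corollary}\label{cor:range}
If $K-p=K^{o(1)}$, there is no tight PLS-reduction from {\normalfont SAT/Flip} to KC in the plane with the $p$-swap neighbourhood.
\end{corollary}

\begin{proof}
Such a reduction maps an instance of size $\ell$ to one with $n=\ell^{O(1)}$ points.
By Theorem~\ref{thm:steps}(b), every solution of the new instance is within $2^{\ell^{o(1)}}$ improving steps of a local optimum.
By tightness, the same holds for the original instance.
This contradicts Theorem~\ref{thm:sy}.
\end{proof}

\section{Open Problems}

In the plane, we have determined the worst-case number of steps for every swap size, up to a constant factor in the exponent.
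The lower bound assumes $n\ge K^c$, and the right bound for $n=O(K)$ is not settled here.
Our lower bounds carry over to higher dimensions, but the upper bound relies on planarity, so the exponent may be larger there.
On the line, dynamic programming finds a global optimum, and PLS-hardness is not to be expected.
We do not know whether every pivoting rule can nevertheless be forced to take exponentially many steps there.

\end{document}
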